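# A Bernstein–von Mises theorem for singular and misspecified smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider i.i.d. observations and an infinitely differentiable model with a compact semi-algebraic parameter set, a smooth positive prior, and log-likelihood derivatives that have all moments. Nothing is assumed about the Kullback–Leibler minimizers or the Hessian at them. For every such true distribution and every $\eta>0$, the posterior of a linear functional of the log-density is asymptotically normal in total variation on the event that its standard deviation exceeds $n^{-1/2+\eta}$. If the truth is displaced by a random amount of order $\delta$ in the direction defining the functional, this threshold drops to $n^\eta/(\sqrt n+n\delta)$, which is sharp up to the factor $n^\eta$. A Wasserstein version holds for the entire log-density, under a basis condition when $\delta>0$. At a fixed truth, the probability that a credible interval is longer than $n^{-1/2+\eta}$ and covers its target tends to zero. For analytic models with a unique best-fitting density, we obtain from the posterior variance a confidence ball whose radius is correct up to a factor $n^\eta$.

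**AMS 2000 subject classifications:** Primary 62F15, 62F12, 62F25; secondary 03C64.

**Keywords and phrases:** Misspecification, singular model, posterior distribution, credible set, profile likelihood, o-minimality.

**Contents**

1. Introduction
2. Posterior limit distribution
3. The profile likelihood
4. Anti-concentration of sample means
5. Appendix: Technical lemmas

## 1. Introduction

Kleijn and Van der Vaart (2012) [15] showed that a misspecified posterior is still approximately normal, although its width differs from the sampling error of its centre by a constant factor. They require the Kullback–Leibler divergence to have a unique interior minimizer with a non-singular Hessian. This is a condition on the unknown truth as well as on the model. It can fail in mixtures, factor models and neural networks, sometimes for large classes of true distributions. In this paper we ask what the posterior looks like, and what its credible sets mean, when the condition is dropped altogether.

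Some restriction on the conclusion is unavoidable, since singular models can have non-normal posteriors on the scale $n^{-1/2}$. We show that in compact smooth models non-normality occurs on no larger power of $n$. Moreover, a slight and typical change of the truth pushes it below the scale $n^{-1/2}$.

More precisely, assume conditions (S1)–(S3) of section 2, which concern compactness, smoothness and moments only. Consider a functional $\psi(\theta)=P_0(h\log p_\theta)$ with $P_0h=0$. Let $\sigma_n$ be its posterior standard deviation and $\hat\theta_n$ a maximum likelihood estimator. Suppose the sample comes from $(1+th)P_0$, where $|t|\le\delta$ and $\delta|h|\le1/2$. We prove that for all but a vanishing fraction of these $t$, with probability tending to one,
$$
\sup_y\Big|\Pi_n\big(\psi(\vartheta)\le y\big)-N_{\psi(\hat\theta_n),\sigma_n^2}(-\infty,y]\Big|\le\frac{n^\eta}{(\sqrt n+n\delta)\,\sigma_n}.\tag{1.1}
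$$
The bound is sharp up to $n^\eta$, and it covers three regimes.

* For $\delta=0$ it concerns a single, arbitrary truth. A posterior wider than $n^{-1/2+2\eta}$ is approximately normal, whatever the geometry of the minimizers.
* For $\delta\ge n^{-1/2+2\eta}$ the posterior is approximately normal, possibly degenerate, on the scale $n^{-1/2}$. A typical misspecification just above the limit of detectability thus removes the non-normal limits of singular models.
* For fixed $\delta$ and $\sigma_n$ of order $n^{-1/2}$, the error is $O(n^{-1/2+\eta})$, almost the Berry–Esseen rate of a regular model.

The failure of coverage found in [15] also has a general form. At any fixed truth, if $\sigma_n\ge n^{-1/2+2\eta}$, then the target lies at a distance of at least $n^{1/2-\eta}\sigma_n^2$ from $\psi(\hat\theta_n)$, with probability tending to one. Long credible intervals therefore miss it. For analytic models with a unique best-fitting density we prove a converse for the whole log-density, which yields a valid confidence ball.

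Berk (1966) [1] showed that a misspecified posterior concentrates on the set of minimizers and need not converge. Later normal approximations, such as those of Panov and Spokoiny (2015) [18] and Miller (2021) [16], retain a non-degenerate quadratic expansion. Chen, Christensen and Tamer (2018) [6] assume one in a reduced parameter. Bochkina and Green (2014) [4] and Brunel (2026) [5] treat minimizers on a boundary. For analytic singular models, Watanabe (2009, 2010) [19, 20] obtains generally non-normal limits when the variance of the log-likelihood ratio is bounded by a multiple of its mean; see also Jin (2026) [14]. Without that condition, [20] works out one example and asks for a theory containing both cases, and Nagayasu and Watanabe [17] expand the free energy when several densities fit best. We know of no earlier normal approximation valid for all smooth models.

Our results do not contain the theorem of [15]. That theorem needs less smoothness, identifies the covariance, and applies at a given regular truth on the exact scale $n^{-1/2}$. Here the covariance is the posterior's own, and the exceptional values of $t$ may depend on $n$.

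The proof derives normality and non-coverage from one observation. Sampling noise and displacement of the truth add a random multiple of $\psi$ to the log-likelihood. A long interval of high profile likelihood moves so quickly under this tilt that it rarely contains any given point. It therefore avoids the target. It also avoids the few points where the profile likelihood, or the prior volume near the profile maximizers, is irregular.

Several tools are borrowed. Reducing smooth functions to semi-algebraic ones by piecewise Taylor expansion is the method of Yomdin (1983) [21]. Generic tilts regularize semi-algebraic minimization (Drusvyatskiy, Ioffe and Lewis (2016) [10]), and averaging over a tilt is a standard way to bound variances of Gibbs measures (Ghirlanda and Guerra (1998) [13]). Anti-concentration for o-minimal sets is studied by Fox, Kwan and Spink (2023) [12]. Section 4 uses the outlier removal of Blum et al. (1998) [3] and Dunagan and Vempala (2004) [11].

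Section 2 deduces the results from theorem 3.1, which is proved in section 3. Section 4 supplies its probabilistic ingredient.

## 2. Posterior limit distribution

Write $\ell_\theta=\log p_\theta$, assumed measurable in $x$. The following conditions hold throughout.

**(S1)** The set $\Theta\subset\mathbb R^d$ is non-empty, compact, semi-algebraic and the closure of its interior.

**(S2)** The maps $\theta\mapsto\ell_\theta(x)$ are $C^\infty$ on an open set $O\supset\Theta$. For every $r$, the envelope $M_r(x)=\max_{|\alpha|\le r}\sup_{\theta\in O}|\partial^\alpha\ell_\theta(x)|$ has finite $P_0$-moments of all orders.

**(S3)** The prior density $\pi$ is the restriction to $\Theta$ of a positive $C^\infty$ function on $O$.

Examples include factor models with variances bounded away from zero and networks with smooth activations, under suitable tail conditions on $P_0$. Normal location mixtures are included if $P_0$ has sub-Gaussian tails: write the weights as $|u_j|^2/|u|^2$, with $u$ in a spherical shell.

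Let $L_n(\theta)=\mathbb P_n\ell_\theta$, with a measurable maximizer $\hat\theta_n$. The posterior $\Pi_n$ has density proportional to $e^{nL_n}\pi$, and $\vartheta$ denotes a draw from it. Let $H=\{h\in L_2(P_0):P_0h=0\}$, with norm $\|\cdot\|$. Constants $C,c$ and the meaning of "large $n$" may depend on the model, the prior, $P_0$ and $\eta$.

### 2.1. Asymptotic normality of functionals

For $h\in H$ put $\psi(\theta)=P_0(h\ell_\theta)$. On a finite sample space these functionals include all log-odds. In a Gaussian regression model they include weighted integrals of the regression function. Let $m_n$ and $\sigma_n$ be the posterior mean and standard deviation of $\psi(\vartheta)$, and let $\Delta_n$ be the left side of (1.1).

Call $(g,h,\delta)\in H\times H\times[0,1]$ *admissible* if $\|h\|\le1$ and $|g|+\delta|h|\le1/2$ pointwise. Define
$$
P_g=(1+g)P_0,\qquad \bar P^n=\frac12\int_{-1}^1P^n_{g+t\delta h}\,dt,\qquad \xi_n=\frac1{\sqrt n+n\delta}.
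$$
For $g=0$ and $\delta=0$, every $h$ in the unit ball is allowed and $\bar P^n=P_0^n$.

**Theorem 2.1.** *Assume (S1)–(S3). For every $\eta>0$ there is a $\kappa>0$ such that, for large $n$ and all admissible $(g,h,\delta)$,*
$$
\bar P^n\big(\sigma_n\Delta_n>n^\eta\xi_n\big)\le n^{-\kappa}.\tag{2.1}
$$
*Furthermore, for every $\epsilon>0$, uniformly over admissible triples,*
$$
\bar P^n\Big(\sigma_n\ge n^\eta\xi_n,\ \ \sup_B\big|\Pi_n(\psi(\vartheta)\in B)-N_{\psi(\hat\theta_n),\sigma_n^2}(B)\big|>\epsilon\Big)\to0.\tag{2.2}
$$

*Proof.* The first assertion is part of theorem 3.1(i). Applied with $\eta/2$, it shows that $\sigma_n\ge n^\eta\xi_n$ implies $\Delta_n\le n^{-\eta/2}$, outside an event of vanishing probability. Lemma 5.2 then gives (2.2). $\square$

By Markov's inequality, the event in (2.1) has $P^n_{g+t\delta h}$-probability at most $n^{-\kappa/2}$ for all but a fraction $n^{-\kappa/2}$ of the values of $t$. This is (1.1). The next example shows that $\xi_n$ is the right scale.

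**Example 2.1.** Let $P_\theta=N(\theta,1)$ with the uniform prior on $[0,1]$. Let $P_0$ be uniform on $[-\sqrt3,\sqrt3]$, and take $g=0$, $h(x)=x$ and $\delta\le1/4$. Then $\psi(\theta)=\theta$. With $\bar P^n$-probability bounded away from zero, the sample mean lies in $[-\delta-n^{-1/2},0]$. In that case $\hat\theta_n=0$, so $\Delta_n\ge1/2$. The posterior density is decreasing and varies by a bounded factor on $[0,\xi_n]$, so $\sigma_n\ge c\xi_n$. Hence $\sigma_n\Delta_n\ge c\xi_n/2$.

Displacing the truth need not restore the classical conditions.

**Example 2.2.** Fit $wN(\mu_1,1)+(1-w)N(\mu_2,1)$, with $w\in[0,1]$ and $\mu_i\in[-2,2]$, to any $P_0$ on $[-1,1]$. Let $p^*$ be the normal density with unit variance and the mean of $P_0$. Hoeffding's lemma gives $P_0(p_\theta/p^*)\le1$, so $p^*$ fits best by Jensen's inequality. It is represented by a continuum of parameters. Thus the conditions of [15] fail at every $P_g$, while theorem 2.1 applies.

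### 2.2. Asymptotic normality of the log-density

Put $\Psi(\theta)=\ell_\theta-P_0\ell_\theta\in H$. Let $\Sigma_n$ be the posterior covariance operator of $\Psi(\vartheta)$, and let $s_n^2$ be its trace. We consider two ways of generating the sample.

**(a)** The sample comes from $P_0$, and $\delta_n=0$.

**(b)** There is a finite or infinite orthonormal sequence $(e_j)$ in $H$, with $\|e_j\|_\infty=O(j^\beta)$ for some $\beta\ge0$, such that
$$
\sup_\theta\operatorname{dist}\big(\Psi(\theta),\operatorname{span}(e_1,\dots,e_k)\big)=O(k^{-r})\quad\text{for every }r.
$$
The sample comes from $P_g$ with $g=\delta_n\sum_jc_jt_je_j$. Here $\delta_n\in[0,1]$, the $t_j$ are independent and uniform on $[-1,1]$, and $c_j=cj^{-\beta-2}>0$ satisfies $\sum_j c_j\|e_j\|_\infty\le1/4$. Probabilities include the randomness of $g$.

Such a sequence exists on every finite sample space. Orthogonal polynomials provide one if the sample space is a cube, $p_0$ is bounded above and below, and $\ell_\theta(x)$ is smooth in $(\theta,x)$.

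**Theorem 2.2.** *Assume (S1)–(S3) and either (a) or (b). Let $W_2$ be the quadratic Wasserstein distance on $H$. For all $\eta,\epsilon>0$,*
$$
\Pr\Big(s_n\ge\frac{n^\eta}{\sqrt n+n\delta_n},\ \ W_2\big(\Pi_n\circ\Psi^{-1},N_{\Psi(\hat\theta_n),\Sigma_n}\big)>\epsilon s_n\Big)\to0.
$$

*Proof.* We apply theorem 3.1 in a random direction, reduce to bounded dimension, and conclude by compactness. The set $\Theta_n$ is defined in (3.2). We may take $\eta$ small.

For every $\eta>0$ and large $n$ there is a non-random subspace $E_n\subset H$ with
$$
\dim E_n\le n^\eta,\qquad\sup_\theta\operatorname{dist}(\Psi(\theta),E_n)\le n^{-2}.\tag{2.3}
$$
In case (a), take the span of the derivatives of $\Psi$, up to a large fixed order, on a grid of mesh $n^{-\eta/(2d)}$. In case (b), take the span of $e_1,\dots,e_k$, where $k$ is a power of $n$ so small that also $\sum_{j\le k}c_j^{-1}\le n^\eta$.

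In case (b), let $h=\sum v_je_j$ be a unit vector of $E_n$. Shifting $(t_j)$ by $n^{-2\eta}t(v_j/c_j)$, with $|t|\le1$, changes its law by at most $n^{-\eta}$ in total variation. The law of the sample is therefore within $n^{-\eta}$ of a mixture of laws $\bar P^n$ with admissible triples $(g,h,n^{-2\eta}\delta_n)$.

Since $\eta$ is arbitrary, we obtain the following in both cases. For every $\eta$ there are $\kappa\in(0,\eta)$, $\rho>0$ and subspaces satisfying (2.3) such that, for each unit vector $h\in E_n$, the conclusions of theorem 3.1 hold with probability at least $1-n^{-\kappa}$.

Let $v$ be standard normal in $E_n$. Call $v$ *good* if $\|v\|\le n^\eta$ and those conclusions hold for $h=v/\|v\|$. By Fubini's theorem and Markov's inequality, with probability tending to one the sample is such that the good $v$ have probability at least $1-2n^{-\kappa/2}$. Fix any sequence of such samples with $s_n\ge n^{3\eta}\xi_n$. It suffices to show that the Wasserstein distance is $o(s_n)$ along it.

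Let $Y(\theta)$ be the projection on $E_n$ of $(\Psi(\theta)-\Psi(\hat\theta_n))/s_n$. Let $\sigma_v$ be the posterior standard deviation of $\langle v,Y\rangle$, so that $\mathrm E\sigma_v^2\le1$. For any $y\in E_n$, the event $|\langle v,y\rangle|\ge\|y\|/2$ has probability above $0.6$. Hence some good $v$ satisfies both this inequality and $\sigma_v\le2$. Parts (iii) and (i) of theorem 3.1 then give
$$
\sup_{\Theta_n}\|Y\|\le5\log n,\qquad\Big\|\int Y\,d\Pi_n\Big\|\le2n^{-\eta}.\tag{2.4}
$$

Choose $r$ with $\rho(r+1)\ge4$. Let $F$ be the span of the derivatives of $Y$ at $\hat\theta_n$ of orders $1,\dots,r$. Its dimension is at most a constant $D$. Write $Y=Y_F+Y_\perp$ for the orthogonal decomposition. Taylor's theorem gives $\|Y_\perp\|\le n^{-2}$ within distance $n^{-\rho}$ of $\hat\theta_n$.

For $\theta\in\Theta_n$, the events
$$
\|v_F\|\le n^{-\kappa/(4D)},\qquad|\langle v,Y_\perp(\theta)\rangle|\ge\|Y_\perp(\theta)\|/2
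$$
are independent. Their intersection has probability at least $cn^{-\kappa/4}$, so it contains a good $v$. For this $v$, theorem 3.1(iv) and (2.4) give
$$
\tfrac12\|Y_\perp(\theta)\|\le|\langle v,Y(\theta)\rangle|+5\|v_F\|\log n\le n^{-\eta}+Cn^{-\kappa/(4D)}\log n .
$$
Together with (3.2), this shows that $\int\|Y_\perp\|^2d\Pi_n\to0$.

By theorem 3.1(i), $\int e^{i\langle v,Y\rangle}d\Pi_n-e^{-\sigma_v^2/2}\to0$ in probability with respect to $v$. Indeed, $\sigma_v$ is tight. For good $v$, either $\sigma_v\le n^{-\eta/2}$ and $\langle v,Y\rangle$ has vanishing second moment, or the Kolmogorov distance is at most $n^{-\eta/2}$. The same convergence then holds with $Y_F$ in place of $Y$.

Embed $F$ isometrically in $\mathbb R^D$. Every subsequence has a further subsequence along which the law of $Y_F$ converges weakly and its covariance converges to some $\Sigma$. The characteristic functions identify the limit as $N_{0,\Sigma}$. Second moments converge as well, by (2.4), so the convergence holds in $W_2$. The components outside $F$ have vanishing second moments, both under the posterior and under the normal law. $\square$

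### 2.3. Credible sets and confidence sets

In this subsection the sample comes from $P_0$.

**Theorem 2.3.** *Assume (S1)–(S3), and let $h\in H$, $y_0\in\mathbb R$ and $\eta>0$. With probability tending to one,*
$$
\sigma_n^2\le n^{-1+\eta}+n^{-1/2+\eta}\,|\psi(\hat\theta_n)-y_0|.\tag{2.5}
$$
*If $C_n$ is an equal-tailed credible interval for $\psi$ of a fixed level, then*
$$
P_0^n\big(y_0\in C_n,\ |C_n|\ge n^{-1/2+\eta}\big)\to0 .
$$

*Proof.* The first assertion follows from theorem 3.1(ii). By Chebyshev's inequality, $C_n\subset[m_n-C\sigma_n,m_n+C\sigma_n]$. Thus $|C_n|\ge n^{-1/2+\eta}$ forces $\sigma_n\ge cn^{-1/2+\eta}$. Theorem 3.1 with $\eta/4$ then gives $|m_n-\psi(\hat\theta_n)|\le\sigma_n$ and $|\psi(\hat\theta_n)-y_0|\ge n^{\eta/2}\sigma_n$, so that $y_0\notin C_n$. $\square$

In particular, $\sigma_n\le n^{-1/4+\eta}$ with probability tending to one, even when the posterior does not converge.

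**Example 2.3.** Let $P_\theta$ be bivariate normal with mean $(\cos\theta,\sin\theta)$ and identity covariance, with a uniform prior on the angle. Let $P_0$ be standard normal, so that every parameter fits equally well. The posterior is a von Mises law with concentration of order $\sqrt n$ about a uniformly distributed angle. For $\psi=\cos\theta$, the width $\sigma_n$ is of order $n^{-1/4}$, and (2.5) is attained up to $n^\eta$.

For the converse, write $\|f\|_n^2=\mathbb P_nf^2$ and define
$$
V_n=\sum_{i=1}^n\operatorname{Var}_{\Pi_n}\big(\ell_\vartheta(X_i)\big),\qquad R_n=\frac{1+V_n}{\sqrt n}.
$$
The statistic $V_n$ is Watanabe's functional variance, the penalty in the criterion WAIC [19, 20].

**Theorem 2.4.** *Assume (S1)–(S3). Suppose that $\theta\mapsto\ell_\theta$ is real analytic from $O$ to $L_2(P_0)$, and that all maximizers of $P_0\ell_\theta$ over $\Theta$ give the same function $\ell^*$. Then for every $\eta>0$, with probability tending to one,*
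$$
n^{-\eta}R_n\le\|\ell_{\hat\theta_n}-\ell^*\|_n+n^{-1/2}\le n^\eta R_n.\tag{2.6}
$$
*In particular, the ball $\{\ell_\theta:\|\ell_\theta-\ell_{\hat\theta_n}\|_n\le n^\eta R_n\}$ contains $\ell^*$ with probability tending to one.*

*Proof.* It suffices to lose factors $n^{C\eta}$ with an absolute constant $C$. Put $r_n=\|\ell_{\hat\theta_n}-\ell^*\|$ and $K(\theta)=P_0(\ell^*-\ell_\theta)$.

The Lipschitz class $\{\ell_\theta\}$ is Donsker, so $\sup_{\Theta_n}K=O_{P_0}(n^{-1/2})$. Hence $r_n\to0$ in probability. Also, centring changes distances between $\ell^*$ and the $\ell_\theta$ with $\theta\in\Theta_n$, and among the latter, by $O_{P_0}(n^{-1/2})$. We have
$$
V_n/n=\tfrac12\iint\|\ell_\theta-\ell_{\theta'}\|_n^2\,d\Pi_n(\theta)\,d\Pi_n(\theta').
$$
By lemma 5.3 and (3.2), it is therefore enough to compare $r_n+n^{-1/2}$ with $\sqrt n s_n^2+n^{-1/2}$.

Take $\kappa\le\eta$ from theorem 3.1, and take $E_n$ as in (2.3) with dimension at most $n^{\kappa/2}$. Apply parts (ii) and (iii) to each vector $h$ of an orthonormal basis of $E_n$, with $y_0=P_0(h\ell^*)$. With probability tending to one,
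$$
\sqrt n s_n^2\le n^{C\eta}(r_n+n^{-1/2}),\qquad
D_n:=\sup_{\theta,\theta'\in\Theta_n}\|\ell_\theta-\ell_{\theta'}\|\le n^{C\eta}(s_n+n^{-1/2}).
$$
The first inequality gives the left side of (2.6). For the right side we show that $r_n\le C(\sqrt nD_n^2+n^{-1/2})$.

Apply resolution of singularities (Bierstone and Milman (1988) [2], section 4) simultaneously to $K$, to $\|\ell_\theta-\ell^*\|^2$ and to the polynomials defining $\Theta$. It expresses $\Theta$ as a finite union of images of $[0,1]^d$ under maps $u\mapsto\theta(u)$ that are analytic near the cube. In each chart, each of these functions is zero or a monomial times a non-vanishing analytic function. We take the charts so small that the power series of $\ell_{\theta(u)}$ at $0$ converges on a polydisc of radius $2$.

Charts on which $\ell_{\theta(u)}=\ell^*$ identically need no argument. In the others,
$$
\ell_{\theta(u)}-\ell^*=u^\alpha a(u),\qquad K(\theta(u))=u^\beta e(u),
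$$
with $a$ and $e$ analytic, and $\|a\|$ and $e$ bounded away from zero. Here divisibility by $u^\alpha$ follows from the bound $\|\ell_{\theta(u)}-\ell^*\|\le C|u^\alpha|$. Let $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Applying $\mathbb G_n$ termwise to the series of $a$ shows that $u\mapsto\mathbb G_na(u)$ has $C^2$-norm $O_{P_0}(1)$. We may assume this norm is at most $\sqrt{\log n}$ in all charts.

Write $\hat\theta_n=\theta(\hat u)$ and $\lambda=\hat u^\alpha\asymp r_n$, and suppose that $\lambda\ge n^{-1/2}$. Since $\lambda\to0$, some $j$ has $\alpha_j\ge1$ and $\hat u_j\le\lambda^{1/|\alpha|}\to0$. For $|z|\le1/2$, let $u(z)\in[0,1]^d$ be obtained by multiplying $\hat u_j$ by $1+z$. The function
$$
F(z)=\mathbb P_n(\ell_{\theta(u(z))}-\ell^*)=n^{-1/2}u(z)^\alpha\,\mathbb G_na(u(z))-u(z)^\beta e(u(z))
$$
is maximal at $0$, and $F(0)\ge0$. Hence $\hat u^\beta\le C\lambda\sqrt{\log n/n}$, which gives $|F''|\le C\lambda\sqrt{\log n/n}$.

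At $z=\frac12(\lambda\sqrt n)^{-1/2}$ we obtain $F(0)-F(z)\le C\sqrt{\log n}/n$, so $\theta(u(z))\in\Theta_n$. Therefore
$$
D_n\ge\lambda\big\|(1+z)^{\alpha_j}a(u(z))-a(\hat u)\big\|\ge\lambda z(c-C\hat u_j)\ge c'(\lambda/\sqrt n)^{1/2}.\qquad\square
$$

In the example of [20] the divergence is quartic at its minimum. There $V_n$ is of order $n^{1/3}$ and the estimation error is of order $n^{-1/6}$, in agreement with (2.6). The confidence ball requires no knowledge of such exponents. It is conservative, and we do not claim that its coverage is uniform in $P_0$.

## 3. The profile likelihood

For $r>0$, take the largest radius of a ball contained in $\Theta\cap B(\theta,r)$, and then the infimum over $\theta\in\Theta$. By (S1) this is a positive semi-algebraic function of $r$, so for small $r$ it is at least a power of $r$. Integrating over $B(\hat\theta_n,n^{-2})$ gives a constant $A_0>0$ such that
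$$
\int_\Theta e^{n(L_n(\theta)-L_n(\hat\theta_n))}\pi(\theta)\,d\theta\ge n^{-A_0}\tag{3.1}
$$
whenever $\mathbb P_nM_1\le\sqrt n$ and $n$ is large. Put $A=2A_0+20$ and $u_n=A\log n/n$. On the same event,
$$
\Theta_n:=\{\theta\in\Theta:L_n(\theta)\ge L_n(\hat\theta_n)-u_n/2\}\quad\text{satisfies}\quad\Pi_n(\Theta\setminus\Theta_n)\le n^{-10}.\tag{3.2}
$$
We write $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$.

**Theorem 3.1.** *Assume (S1)–(S3), and let $0<\eta<1/2$. There are $\kappa,\rho>0$ with the following property. For large $n$, all admissible $(g,h,\delta)$ and all $y_0\in\mathbb R$, with $\bar P^n$-probability at least $1-n^{-\kappa}$, both (3.2) and the following hold, where $\zeta=n^\eta\xi_n$:*

*(i) $\sigma_n\Delta_n\le\zeta$ and $|m_n-\psi(\hat\theta_n)|\le\zeta$;*

*(ii) $\sigma_n^2\le\zeta\big(\zeta+|\psi(\hat\theta_n)-y_0|\big)$;*

*(iii) $\operatorname{osc}_{\Theta_n}\psi\le\zeta+\sigma_n\log n$;*

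*(iv) $\operatorname{osc}_{\Theta_n}\psi\le\zeta+3\operatorname{osc}_{\Theta_n\cap B(\hat\theta_n,n^{-\rho})}\psi$, the ball being closed.*

The proof takes up the rest of this section. All its constants are uniform in $(g,h,\delta,y_0)$.

### 3.1. Polynomial approximation

Set $\gamma=\eta/20$, $\rho=\gamma/(40d)$ and $\omega=n^{\eta/2}\xi_n$. Choose $r$ with $\rho(r+1)\ge4$. Cut $\Theta$ into its non-empty intersections $S_1,\dots,S_N$ with a grid of closed cubes of diameter $n^{-\rho}$. Then $N=O(n^{\gamma/40})$.

Let $T(x)$ list the Taylor coefficients of $\ell_\theta(x)$, up to degree $r$, at the centres of these cubes. Lemma 4.1 provides a slight modification $\tilde T$ of $T$ and a non-random vector $b$ close to $P_0(hT)$. We read $a=\mathbb P_n\tilde T$ and $b$ as families of polynomials $a_j$ and $b_j$ on $S_j$. Let $\pi_j$ be the corresponding Taylor polynomial of $\pi$.

The event $\mathbb P_nM_{r+1}\le\sqrt n$ has probability $1-O(n^{-1/2})$. On it, Taylor's theorem and (4.1) give
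$$
|a_j-L_n|\le n^{-3},\qquad|b_j-\psi|\le\omega,\qquad|\pi_j/\pi-1|\le n^{-3}\quad\text{on }S_j.\tag{3.3}
$$
Define the profiles
$$
\varphi_j(y)=\max\{a_j(\theta):\theta\in S_j,\ b_j(\theta)=y\},
$$
with $\max\emptyset=-\infty$. They are upper semicontinuous, and finite on compact subsets of a fixed interval $[-C,C]$. For non-empty $\mathcal J\subset\{1,\dots,N\}$, put $\varphi_{\mathcal J}=\max_{j\in\mathcal J}\varphi_j$ and
$$
I_{\mathcal J}=\operatorname{conv}\{y:\varphi_{\mathcal J}(y)\ge\max\varphi_{\mathcal J}-u_n\}.
$$
Write $\varphi$ and $I$ when $\mathcal J$ contains all indices, and put $\Lambda=\max\varphi$. Note that $I=I_{\mathcal J}$ for some $\mathcal J$ with at most three elements: one attains $\Lambda$, and one attains $\varphi$ at each endpoint of $I$.

Replacing $a$ by $a+zb$ replaces every $\varphi_j(y)$ by $\varphi_j(y)+zy$. The next lemma describes the effect of this tilt.

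**Lemma 3.1.** *Let $I_{\mathcal J}(z)$ be the interval formed from $a+zb$. For all $y\in\mathbb R$ and $s>0$,*
$$
\operatorname{Leb}\{z:y\in I_{\mathcal J}(z),\ |I_{\mathcal J}(z)|\ge s\}\le8u_n/s.
$$

*Proof.* Consider the $z$ for which the interval contains $[y,y+s/2]$, and let $z<z'$ be two of them. Let $y_+$ be the right endpoint at $z$ and $y_-$ the left endpoint at $z'$. Then
$$
\varphi_{\mathcal J}(y_+)+zy_+\ge\varphi_{\mathcal J}(y_-)+zy_--u_n,\qquad
\varphi_{\mathcal J}(y_-)+z'y_-\ge\varphi_{\mathcal J}(y_+)+z'y_+-u_n.
$$
Adding these gives $(z'-z)(y_+-y_-)\le2u_n$, so $z'-z\le4u_n/s$. The argument for $[y-s/2,y]$ is the same. $\square$

### 3.2. Exclusion of irregular points

"Definable" means definable in $\mathbb R_{\mathrm{an},\exp}$. We use two published facts.

* This structure is o-minimal (Van den Dries and Miller (1994) [9]). Its sets include the semi-algebraic ones and are closed under first-order constructions. In a definable family of subsets of $\mathbb R$, the number of components is bounded (Van den Dries (1998) [8]). Consequently the lengths of bounded members are a definable function of the parameters.
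* The volumes of a semi-algebraic family of bounded sets are a definable function of the parameters (Comte, Lion and Rolin (2000) [7]).

With $\tau=n^{-2}$, let
$$
G_{jk}(y,u)=\int_{S_j}1\big\{y<b_j(\theta)\le y+\tau,\ \ a_j(\theta)\ge\varphi_k(b_j(\theta))-u\big\}\,\pi_j(\theta)\,d\theta.
$$
Call $y$ *singular* for $\varphi_k$ if it is a boundary point of $b_k(S_k)$, or an interior point near which $\varphi_k$ is not $C^2$. There are finitely many such points, because $\varphi_k$ is semi-algebraic. For all $j,k$, consider the following functions $f(y,u)$ on $[-C,C]\times[0,u_n]$:

1. the indicator that $y$ is singular for $\varphi_k$;
2. the indicators of $\varphi_j(y)\le\varphi_k(y)$ and of $\varphi_j(y)\ge\varphi_k(y)-1/n$;
3. $\log\big(n^{-3}\vee(-\varphi_k''(y))\wedge n^3\big)$, set to $0$ where the derivative does not exist;
4. $\log(G_{jk}(y,u)+n^{-A})$;
5. $\log(|y-y_0|+1/n)$.

Each is unchanged when $a$ is replaced by $a+zb$, and each takes its values in an interval of length $O(\log n)$. They belong to finitely many fixed definable families. The parameters of these families are the polynomial coefficients, the positions and size of the cubes, and real numbers such as $1/n$, $n^{-A}$ and $y_0$.

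It follows that each set $\{y:f(y,u)>c\}$ has a bounded number of boundary points. An interval on which $f(\cdot,u)$ takes values on both sides of $c$ contains one of them. Integrating lemma 3.1 over $c$ gives
$$
\int1\{|I_{\mathcal J}(z)|\ge s\}\operatorname{osc}_{I_{\mathcal J}(z)}f(\cdot,u)\,dz\le\frac{Cu_n\log n}{s}.\tag{3.4}
$$

For each $f$, each $\mathcal J$ with at most three elements, and all powers of two $s,t\in[n^{-2},n]$, define
$$
B=\Big\{a:\ |I_{\mathcal J}|\ge s,\quad t\operatorname{Leb}\{u\in[0,u_n]:\operatorname{osc}_{I_{\mathcal J}}f(\cdot,u)\ge t\}\ge u_n\omega/s\Big\}.
$$
There are $O(N^5\log^2n)$ such sets. Each depends on at most five of the $a_j$, through a member of a fixed definable family. Integrating (3.4) over $u$ and applying Markov's inequality gives, for every $a$,
$$
\operatorname{Leb}\{z:a+zb\in B\}\le Cu_n\log n/\omega .
$$
By lemma 4.1, $\bar P^n(a\in B)\le C(n^{4\gamma-\eta/2}\log^2n+n^{-\gamma/4})\le Cn^{-\gamma/4}$.

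Take $\kappa=\gamma/10$. With probability at least $1-n^{-\kappa}$, we have $\mathbb P_nM_{r+1}\le\sqrt n$ and $a$ lies in none of the sets $B$. We work on this event from now on.

If $|I|\ge1/n$, choose $s\le|I|<2s$. The inequality $1\wedge x\le2n^{-2}+2\sum_{t\le1}t\,1\{x\ge t\}$ then gives, for every $f$ in the list,
$$
\frac1{u_n}\int_0^{u_n}\big(1\wedge\operatorname{osc}_If(\cdot,u)\big)\,du\le\varepsilon:=\frac{\omega\log^2n}{|I|}.\tag{3.5}
$$

### 3.3. The normal approximation

*Proof of theorem 3.1.* If $\theta\in\Theta_n\cap S_j$, then $b_j(\theta)\in I$ by (3.3). Thus
$$
\operatorname{osc}_{\Theta_n}\psi\le|I|+2\omega.\tag{3.6}
$$
If $|I|<\omega\log^4n$, then (3.2) and (3.6) bound $\sigma_n$, $|m_n-\psi(\hat\theta_n)|$ and $\operatorname{osc}_{\Theta_n}\psi$ by $\zeta$, and (i)–(iv) follow. We may therefore assume that $|I|\ge\omega\log^4n$, so that $c/n\le\varepsilon\le\log^{-2}n$.

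*The profile is nearly quadratic.* Choose $\hat y$ and $k$ with $\varphi_k(\hat y)=\Lambda$. By (3.5), the indicators in items 1 and 2 are constant on $I$. Hence $\varphi=\varphi_k$ on $I$, and $\varphi_k$ is $C^2$ on a neighbourhood of $I$. Outside $I$ we have $\varphi_k\le\varphi<\Lambda-u_n$, so $\varphi=\Lambda-u_n$ at both endpoints. In particular $\hat y$ is interior and $\varphi'(\hat y)=0$.

Taylor expansion from $\hat y$ to the farther endpoint gives a point of $I$ where
$$
-\varphi''\in\big[2u_n/|I|^2,\ 8u_n/|I|^2\big]\subset[n^{-2},n^2].
$$
By item 3, $\varphi''$ is then constant on $I$ up to a factor $1+O(\varepsilon)$. Put $\sigma^{-2}=-n\varphi''(\hat y)$. We obtain
$$
n(\varphi(y)-\Lambda)=-\big(1+O(\varepsilon)\big)\frac{(y-\hat y)^2}{2\sigma^2}\qquad(y\in I).\tag{3.7}
$$
Both endpoints lie at distance $(1+O(\varepsilon))\sigma\sqrt{2A\log n}$ from $\hat y$. It follows that $\sigma\ge1/n$ and $(\omega+\tau)/\sigma=O(\varepsilon)$.

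*The volume factor is nearly constant.* Let $\nu$ be the sum over $j$ of the images under $b_j$ of the measures $e^{n(a_j-\Lambda)}\pi_j\,d\theta$ on $S_j$. By (3.1) and (3.3), its mass is at least $n^{-A_0}/2$.

Fill $I$, apart from its left endpoint and a remainder shorter than $\tau$, with consecutive cells $(y,y+\tau]$. Outside these cells $\varphi\le\Lambda-u_n/2$, so they carry all but a fraction $O(n^{-10})$ of $\nu$. Use (3.7) and the identity $e^{-nx}=\int_0^\infty ne^{-nu}1\{x\le u\}\,du$, with $x=\varphi_k(b_j)-a_j\ge0$. For each cell this gives
$$
\nu(y,y+\tau]=e^{-(y-\hat y)^2/(2\sigma^2)+O(\varepsilon\log n)}J(y),\tag{3.8}
$$
where
$$
J=\sum_jJ_j,\qquad J_j(y)=\int_0^\infty ne^{-nu}G_{jk}(y,u)\,du.
$$

Let $y$ maximize $J$ among the left endpoints of the cells. There are $O(n^2)$ cells, so $J(y)\ge cn^{-A_0-2}$. Let $o_j(u)$ be the integrand of (3.5) for item 4. Since $e^{-x}\ge1-(1\wedge x)$ for $x\ge0$, any other left endpoint $y'$ satisfies
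$$
G_{jk}(y',u)\ge(1-o_j(u))\,G_{jk}(y,u)-n^{-A}.
$$
Monotonicity in $u$ gives $e^{-nu}G_{jk}(y,u)\le J_j(y)$. Therefore
$$
J(y')\ge J(y)-\sum_jJ_j(y)\,n\!\int_0^{u_n}\!o_j(u)\,du-CNn^{-A}\ge\big(1-C\varepsilon\log n\big)J(y).
$$

*Conclusion.* By (3.8), the normalized $\nu$-mass of each cell equals its $N_{\hat y,\sigma^2}$-mass, up to a factor $1+O(\varepsilon\log n)$. Both laws put mass $O(n^{-10})$ outside the cells. We pass to $\psi$ and $\Pi_n$ by (3.3). The posterior law of $(\psi-\hat y)/\sigma$ then differs from the standard normal law by $O(\varepsilon\log n)$ in distribution function, in mean and in second moment.

If $\hat\theta_n\in S_j$, then $\varphi_j(b_j(\hat\theta_n))\ge\Lambda-2n^{-3}$. By (3.7),
$$
|\psi(\hat\theta_n)-\hat y|\le\omega+C\sigma/n=O(\varepsilon\sigma).
$$
Since $\sigma\varepsilon\log n\le\omega\log^3n=o(\zeta)$, part (i) follows. Part (iii) follows from (3.6) and $|I|=O(\sigma_n\sqrt{\log n})$.

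For (ii), put $D=\max_{y\in I}|y-y_0|+1/n$. The function in item 5 oscillates by at least $|I|/(2D)$ on $I$, so $D\ge|I|/(2\varepsilon)$. Hence
$$
|\psi(\hat\theta_n)-y_0|\ge D-|I|-\omega-\frac1n\ge\frac{|I|}{4\varepsilon}=\frac{|I|^2}{4\omega\log^2n}\ge\frac{\sigma_n^2}{\zeta}.
$$

For (iv), take $j$ with $\hat\theta_n\in S_j$. The inequality $\varphi_j\ge\varphi_k-1/n$ holds at $b_j(\hat\theta_n)\in I$, and hence throughout $I$ by item 2. Thus $S_j$ contains points at which $b_j=\hat y\pm|I|/4$ and $a_j\ge\Lambda-(1/4+o(1))u_n$. These points lie in $\Theta_n$ and within $n^{-\rho}$ of $\hat\theta_n$. Their values of $\psi$ differ by at least $|I|/2-2\omega\ge(|I|+2\omega)/3$. Now apply (3.6). $\square$

## 4. Anti-concentration of sample means

It remains to show that the Taylor coefficients of $L_n$ avoid definable sets that are thin in the direction $b$. The coefficients may be discrete, and some of their linear combinations may be dominated by rare observations. We therefore condition on the rare observations before making a normal approximation.

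**Lemma 4.1.** *Fix $\gamma\in(0,1/20)$, an integer $r$, and a definable family $\mathcal B$ of subsets of $\mathbb R^D$. Let $n$ be large and $(g,h,\delta)$ admissible. Let $T$ be a measurable map into $\mathbb R^k$, where $k\le n^{\gamma/3}$, with coordinates bounded by $M_r$. There exist a map $\tilde T$ and a vector $b$ such that*
$$
\sup_x|\tilde T(x)-T(x)|\le n^{-4},\qquad\max_i|b_i-P_0(hT_i)|\le Cn^{4\gamma}\xi_n,\tag{4.1}
$$
*and such that the following holds. Let $B\subset\mathbb R^k$ be a linear preimage of a member of $\mathcal B$, with $\operatorname{Leb}\{z:a+zb\in B\}\le\lambda$ for every $a$. Then*
$$
\bar P^n(\mathbb P_n\tilde T\in B)\le C\big(n^{1+4\gamma}\xi_n\lambda+n^{-\gamma/4}\big).\tag{4.2}
$$

*Proof.* Put $R=n^{1/2-\gamma}$ and let $\mathcal X_0$ be the sample space. Define recursively $\mu_i=P_0(T\mid\mathcal X_i)$ and
$$
\Gamma_i=n^{-10}\mathrm{Id}+P_0\big[(T-\mu_i)(T-\mu_i)^{\top}1_{\mathcal X_i}\big],\qquad
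\mathcal X_{i+1}=\{x\in\mathcal X_i:|\Gamma_i^{-1/2}(T(x)-\mu_i)|\le R\}.
$$
Each step removes mass at most $k/R^2$. The matrices $\Gamma_i$ decrease, and their determinants lie between $n^{-10k}$ and $(Ck)^k$. Hence some $i\le Ck\log n$ has $\det\Gamma_{i+1}\ge\frac12\det\Gamma_i$, which implies $\Gamma_{i+1}\ge\Gamma_i/2$.

Put $\mathcal X'=\mathcal X_{i+1}$ and $\mu=\mu_{i+1}$. Let $\Sigma$ be the covariance of $T$ under $P_0(\cdot\mid\mathcal X')$. Then
$$
p:=1-P_0(\mathcal X')\le n^{-1+3\gamma},\qquad|(n^{-10}\mathrm{Id}+\Sigma)^{-1/2}(T-\mu)|\le2\sqrt2R\ \text{ on }\mathcal X'.
$$
Let $E$ be the projection on the eigenspaces of $\Sigma$ with eigenvalue at least $n^{-10}$. Define $\tilde T=\mu+E(T-\mu)$ on $\mathcal X'$ and $\tilde T=T$ elsewhere, and put $\tilde\Sigma=E\Sigma$. Then $|\tilde T-T|\le4Rn^{-5}$, and for all $v$,
$$
|v^{\top}(\tilde T-\mu)|\le4R\,(v^{\top}\tilde\Sigma v)^{1/2}\quad\text{on }\mathcal X'.\tag{4.3}
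$$

Set $\tilde h=(h-P_0(h\mid\mathcal X'))1_{\mathcal X'}$ and $b=P_0(\tilde h\tilde T)$. Since $\|\tilde h\|\le1$, the Cauchy–Schwarz inequality gives $bb^{\top}\le\tilde\Sigma$. Admissibility gives
$$
P_0|h-\tilde h|\le2P_0\big(|h|1_{\mathcal X_0\setminus\mathcal X'}\big)\le2\min(\sqrt p,\,p/\delta)\le4n^{3\gamma}\xi_n.\tag{4.4}
$$
Split $P_0(|h-\tilde h|M_r)$ according to whether $M_r\le n^\gamma$. The bound (4.4) and the moments of $M_r$ then give (4.1).

Divide $[-\delta,\delta]$ into $\lceil n^{4\gamma}\rceil$ intervals of half-length $\delta'$. It suffices to bound the average over each one. Write its points as $t_0+s$, with $s$ uniform on $[-\delta',\delta']$; for $\delta=0$, take $t_0=s=0$. By (4.4), replacing $P_{g+(t_0+s)h}$ by
$$
P^{(s)}=(1+g+t_0h+s\tilde h)P_0
$$
changes the law of the sample by $O(n^{-\gamma})$ in total variation. The density of $P^{(s)}$ relative to $P_0$ lies in $[1/3,2]$. Its restriction to the complement of $\mathcal X'$ does not depend on $s$.

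Condition on the indices and values of the observations outside $\mathcal X'$. These are independent of $s$. Except with probability $4p$, there remain $m\ge n/2$ observations, which are i.i.d. from $P^{(s)}(\cdot\mid\mathcal X')$ given $s$. Under this law the covariance of $\tilde T$ lies between $\tilde\Sigma/6$ and $6\tilde\Sigma$. Thus $\mathbb P_n\tilde T$ has conditional mean $a_0+c_0sb$, where $a_0$ and $c_0\ge1/2$ do not depend on $s$. Its conditional covariance lies between $\tilde\Sigma/(12n)$ and $6\tilde\Sigma/n$.

Apply lemma 5.1 to the image in $\mathbb R^D$, using (4.3). At a cost of $Cn^{-\gamma/4}$, this replaces $\mathbb P_n\tilde T$ by a normal vector with the same mean and covariance. Raising the covariance to $6\tilde\Sigma/n$ then costs at most a factor $72^{D/2}$.

Because $bb^{\top}\le\tilde\Sigma$, the resulting vector can be written as
$$
a_0+Z'+(c_0s+Z/\sqrt n)\,b,
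$$
with $Z$ standard normal and $Z',Z,s$ independent. The coefficient of $b$ has density at most $\min(1/\delta',\sqrt n)\le Cn^{1+4\gamma}\xi_n$. Conditioning on $Z'$ gives (4.2). $\square$

## 5. Appendix: Technical lemmas

The first lemma is a central limit theorem that is uniform over a definable family.

**Lemma 5.1.** *Let $\mathcal B$ be a definable family of subsets of $\mathbb R^D$. Let $Z_1,\dots,Z_m$ be i.i.d. in $\mathbb R^D$, with $|v^{\top}(Z_1-\mathrm EZ_1)|\le R\operatorname{sd}(v^{\top}Z_1)$ for all $v$. Let $U\in\mathbb R^D$ be an affine function of $\sum Z_i$, and let $G$ be normal with the mean and covariance of $U$. Then for all $B\in\mathcal B$,*
$$
\Pr(U\in B)\le\Pr(G\in B)+C(R/\sqrt m)^{1/4},
$$
*where $C$ depends only on $\mathcal B$.*

*Proof.* The affine preimages of members of $\mathcal B$ again form a definable family. Working in the range of the covariance, we may therefore assume that $Z_1$ has mean zero and identity covariance, and that $U=m^{-1/2}\sum Z_i$. Then $\mathrm E|Z_1|^3\le DR$.

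The set $B^\epsilon=B+[-\epsilon,\epsilon]^D$ is obtained by thickening $B$ in one coordinate at a time. At each stage the set meets every coordinate line in a bounded number of intervals. By Fubini's theorem, $\Pr(G\in B^\epsilon)\le\Pr(G\in B)+C\epsilon$.

Choose a smooth $f$ with $1_B\le f\le1_{B^\epsilon}$ and third derivatives $O(\epsilon^{-3})$. Lindeberg's replacement argument gives $|\mathrm Ef(U)-\mathrm Ef(G)|\le C\epsilon^{-3}R/\sqrt m$. Take $\epsilon=(R/\sqrt m)^{1/4}$. $\square$

The second lemma passes from distribution functions to total variation.

**Lemma 5.2.** *Fix $c\in(0,1)$. There are an integer $r$ and a sequence $\epsilon_n\to0$ with the following property. If $\mathbb P_nM_{r+1}\le\sqrt n$, $\|h\|\le1$, $\sigma_n\ge1/n$ and $\Delta_n\le n^{-c}$, then the posterior law $\mu$ of $\psi$ is within $\epsilon_n$ of $\Phi=N_{\psi(\hat\theta_n),\sigma_n^2}$ in total variation.*

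*Proof.* Put $\beta=n^{-A_0-2}$, $\tau=\beta^2/n$ and $\epsilon=n^{-c/8}$. Cut $\Theta$ along a grid of mesh $n^{-c/(8d)}$ into $N=O(n^{c/8})$ pieces $S_j$. Let $a_j$ and $b_j$ now be the Taylor polynomials of $L_n+n^{-1}\log\pi$ and of $\psi$. Choose their degree $r$ so large that the errors in values and gradients are at most $\tau/n$. By (3.1), the posterior density $q$ satisfies $q\le Cn^{A_0}$. Also $|\nabla q|\le Cn^{3/2}q$.

We first show that smoothing at scale $\tau$ hardly changes $\mu$. The part of $\Theta$ within $2\beta$ of its boundary has volume $O(\beta)$, by the thickening argument of lemma 5.1. Its posterior mass is thus $o(1)$.

Next we use Yomdin's quantitative Sard theorem [21]. For a polynomial of degree $r$ on a unit cube, it states that the values at points with gradient at most $3\beta$ are covered by $C(r,d)$ intervals of length $3\beta$. Hence
$$
\Pi_n(|\nabla\psi|\le2\beta)\le CN(\Delta_n+\beta/\sigma_n)=o(1).
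$$
Choose $0\le\chi\le1$ with Lipschitz constant $O(1/\beta)$, equal to one on $\Theta$ outside these two sets, and zero on the corresponding sets with $\beta$ in place of $2\beta$. For smooth $f$, integration by parts gives
$$
\Big|\int_\Theta f'(\psi)\chi q\,d\theta\Big|=\Big|\int_\Theta f(\psi)\operatorname{div}\Big(\frac{\chi q\nabla\psi}{|\nabla\psi|^2}\Big)d\theta\Big|\le C\beta^{-2}\|f\|_\infty.
$$
Convolution with the uniform law on $[-\tau,\tau]$ therefore changes $\mu$ by $o(1)$ in total variation.

In this convolution, replace $\psi$ by $b_j$. With $\Lambda=\max_j\max_{S_j}a_j$, replace $q$ by a constant $q_i$ on each layer $i\epsilon\le n(\Lambda-a_j)<(i+1)\epsilon$, and discard the layers with $i>A\log n/\epsilon$. Up to $o(1)$ in $L_1$, the density becomes
$$
\sum_{j,i}\frac{q_i}{2\tau}\operatorname{Leb}\big\{\theta\in S_j:\ i\epsilon\le n(\Lambda-a_j(\theta))<(i+1)\epsilon,\ |b_j(\theta)-y|\le\tau\big\}.
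$$
There are $O(N\epsilon^{-1}\log n)$ terms. Each belongs to a fixed definable family, is supported in $[-C,C]$, and is bounded by a power of $n$. Round each term down to a value in $\{0\}\cup\{n^{-2}(1+\epsilon)^l:l\ge0\}$. This changes the sum by $o(1)$ in $L_1$, and produces a step function with $O(N\epsilon^{-2}\log^2n)=O(n^{c/2})$ steps.

The set $S$ on which this step function exceeds the density of $\Phi$ is a union of $O(n^{c/2})$ intervals. Hence
$$
\sup_B|\mu(B)-\Phi(B)|\le|\mu(S)-\Phi(S)|+o(1)\le Cn^{c/2}\Delta_n+o(1)=o(1).\qquad\square
$$

The last lemma compares the empirical and population norms.

**Lemma 5.3.** *For every $\eta>0$, with $P_0$-probability tending to one, all differences $f=\ell_\theta-\ell_{\theta'}$ with $\theta,\theta'\in\Theta$ satisfy*
$$
\|f\|_n\le2\|f\|+n^{-1/2+\eta},\qquad\|f\|\le2\|f\|_n+n^{-1/2+\eta}.
$$

*Proof.* By (S2), $\max_iM_1(X_i)\le n^{\eta/2}$ with probability tending to one, and $\|M_11\{M_1>n^{\eta/2}\}\|=o(1/n)$. The function $F=f^21\{M_1\le n^{\eta/2}\}$ is bounded by $4n^\eta$ and has variance at most $4n^\eta P_0F$. Bernstein's inequality gives, with probability tending to one,
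$$
|\mathbb P_nF-P_0F|\le\tfrac12P_0F+Cn^{\eta-1}\log n
$$
simultaneously for all pairs from a $1/n$-net of $\Theta$. The Lipschitz bound in (S2) extends the resulting inequalities to all pairs. $\square$
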